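# Approximation Thresholds for Production Models with Market Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In market selection, a supplier pays the production cost of the markets it selects and loses the revenue of the others. Levi, Geunes, Romeijn and Shmoys showed that an LP-based $\alpha$-approximation for the production model yields a $1/(1-e^{-1/\alpha})$-approximation for market selection. We study the best possible factor for every model that is closed under disjoint sums, allowing markets to share demands. A single inequality on the production cost defines a number $\rho$. Using the Unique Games Theorem, we show that every factor below $\rho$ is NP-hard. The factor $\rho$ is attained whenever the case of one demand per market is solvable in polynomial time. For subadditive costs, assuming P $\ne$ NP, a constant factor exists if and only if that case has one and the configuration LP has a bounded integrality gap. An LP bound is therefore necessary. Moreover, $1/(1-e^{-1/\alpha})$ cannot be improved as a function of $\alpha$.

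The factor $\rho$ remains optimal with disjoint markets for joint replenishment with a fixed number of items, for lot-sizing with stationary costs ($\rho=e/(e-1)$), and for facility location in ultrametrics ($\rho=4/3$). For lot-sizing with a constant batch size we improve the factor 2.542 to 2, which is optimal when markets may share demands.

## 1 Introduction

Classical planning models take the demand as given. Levi, Geunes, Romeijn and Shmoys [15, 8] let the supplier choose it. The demands are grouped into markets, and each market is either served in full or rejected at the price of its revenue. Their main theorem turns an algorithm that is within a factor $\alpha$ of a facility location type LP into an algorithm for market selection with factor $1/(1-e^{-1/\alpha})$.

This theorem raises two questions. The first is how much accuracy market selection really costs. Even an exactly solvable model receives only the factor $e/(e-1)$, and one would like to know the best factor for each model. The second is whether the LP is needed. The hypothesis concerns the way in which an algorithm is analyzed, so it could be an artifact of the proof. We answer both questions for broad classes of models.

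**The models.** A *production instance* has a finite set $V$ of demands and a collection of plans. A plan $X$ has a cost $c(X)\ge0$ and serves a set $S_X\subseteq V$. Let $f(S)$ be the least cost of a plan that serves all of $S$. The function $f$ is monotone, and we assume that it is finite and that $f(\emptyset)=0$. We identify an instance with $f$. Costs and revenues are integers of polynomial length, after scaling. A *model* $\mathcal M$ is a family of instances.

In *market selection* we are also given markets $j$, each with a set $D_j\subseteq V$ and a revenue $r_j\ge 0$. The objective is to minimize
$$f(S)+\pi(V\setminus S),\qquad\text{where}\quad \pi(T)=\sum_{j:\,D_j\cap T\neq\emptyset}r_j .$$
Markets may share demands unless we call them *disjoint*. The markets in the inventory and location models of [15] are disjoint. Our algorithms for this objective work for any monotone submodular $\pi$ with $\pi(\emptyset)=0$, given by a value oracle. *Order selection* is the special case in which every market is a single demand.

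We use three properties of a model.

- It is *closed under sums* if, for each fixed instance $f$, one can build in time polynomial in $N$ an instance with $N$ copies of $V$ and cost $\sum_{i}f(S_i)$. In the usual models one places the copies far apart in space or time.
- It is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ always holds. This is the case when two plans can be run side by side.
- It *allows cloning* if each demand can be replaced by several copies, where a set of copies costs the same as the set of their originals. Covering problems have this property, and for them shared demands make no difference.

We say that a problem has *threshold* $\rho$ if it has a polynomial-time $\rho$-approximation and every fixed factor in $[1,\rho)$ is NP-hard.

**Related literature.** Van den Heuvel et al. [21] proved that lot-sizing with market selection is NP-hard. Submodular penalties were studied by Hayrapetyan, Swamy and Tardos [11]. Li, Du, Xiu and Xu [16] obtained the factor $1/(1-e^{-1/\alpha})$ for such penalties, and the factor 2 for metric facility location. Without markets, the threshold of metric facility location is now known to be $1.463\ldots$ (see [10]).

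The closest hardness result is due to Elbassioni, Gajjala and Ray [4]. They lift an integrality gap of Kovaleva and Spieksma [13] to prove that stabbing horizontal segments by lines has threshold $e/(e-1)$. Reading rows as markets, this essentially gives the same threshold for lot-sizing with general holding costs. We claim no novelty for that value, and our example in Section 2 is a variant of the one in [13].

General theorems that convert integrality gaps into Unique Games hardness are known for constraint satisfaction [19], for strict covering constraints [14], and for multiway partitioning [5]. The construction of [14], which [4] uses, replaces each decision variable by a cloud of variables. An arbitrary production model need not survive this operation. Our reduction applies it only to the markets, so the production instance remains a sum of copies of one fixed instance. The soundness proof uses the combination of Russo's lemma and Friedgut's theorem introduced by Dinur and Safra [3] and used by Khot and Regev [12]. The Unique Games Theorem [18] turns the conclusion into NP-hardness.

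**Our techniques and results.** Let $S$ be a random subset of $V$, and put
$$u_v=\Pr[v\in S],\qquad V_\theta=\{v:u_v\ge\theta\}.$$
Call $\delta\in[0,1]$ *admissible* for $f$ if, for every random set $S$,
$$\int_{1-\delta}^{1}f(V_\theta)\,d\theta\ \le\ \mathbb E f(S).\tag{1}$$
The values admissible for all $f\in\mathcal M$ form an interval $[0,\delta(\mathcal M)]$. Define
$$\rho(\mathcal M)=1/\delta(\mathcal M)\in[1,\infty].$$
For $\delta=1$, inequality (1) compares the Lovász extension of $f$ with its convex closure. Hence $\rho(\mathcal M)=1$ exactly when every $f\in\mathcal M$ is submodular [17].

Our main result, Theorem 2, applies to every model closed under sums. It shows that every factor below $\rho(\mathcal M)$ is NP-hard, and that $\rho(\mathcal M)$ is attained if order selection can be solved exactly. One algorithm is optimal for all such models.

We then compare $\rho(\mathcal M)$ with the integrality gap $\alpha$ of the configuration LP. For subadditive models,
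$$\frac{\alpha}{1+\ln\alpha}\ \le\ \rho(\mathcal M)\ \le\ \frac1{1-e^{-1/\alpha}} .$$
The left inequality gives a converse to the theorem of [15]. For a subadditive model closed under sums, any constant-factor algorithm for market selection forces a bounded LP gap, unless P = NP (Theorem 3). The right inequality is tight for every rational $\alpha\geq1$ (Theorem 4).

These lower bounds use shared demands, or disjoint markets if the model allows cloning. Holding and connection costs rule out cloning, so we treat them separately. With disjoint markets, we show that $\rho(\mathcal M)$ is the threshold for joint replenishment with a fixed number of items, for lot-sizing, and for ultrametric facility location (Theorems 5 and 7). We also obtain a tight profit guarantee for lot-sizing (Theorem 6), and a 2-approximation for lot-sizing with a constant batch size, tight when markets may share demands (Theorem 8).

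Section 2 evaluates (1) for lot-sizing. Section 3 develops the general framework, and Section 4 applies it to specific models.

## 2 A First Example: Single Item Lot-Sizing

An order in period $s$ costs $K_s$. Demand $v$ is due in period $t_v$, and serving it from period $s\le t_v$ costs $H_{sv}$. This cost is nonincreasing in $s$ and may be infinite for $s<t_v$. Section 4 shows that the hard instances need none of this generality.

**A rounding step.** We use the standard shifted rounding (see [1]). Given numbers $z_s\ge0$, lay out the periods on the positive axis as consecutive intervals of lengths $z_s$. Choose $\phi$ uniformly in $[0,1)$, and place an order at each point of $\phi+\mathbb Z$ in these intervals. The expected number of orders in period $s$ is $z_s$.

**Lemma 1.** *Suppose that $0\le x_{sv}\le z_s$ and $\sum_{s\le t_v}x_{sv}=1$. Then there is an order by period $t_v$, and serving $v$ from the latest one costs at most $\sum_sH_{sv}x_{sv}$ in expectation.*

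*Proof.* Let $e_v\ge1$ be the right end of the interval of $t_v$. Regard $H_{sv}$ as a nonincreasing function on $(0,e_v]$. Spread $x_{sv}$ evenly over the interval of $s$. This gives a probability density bounded by 1. Among all such densities, the uniform density on $(e_v-1,e_v]$ has the least cost, and it is the law of the latest order. ∎

**A tight instance.** Let $n=m!$, and let all orders cost 1. The demands are the windows of at most $m$ consecutive periods in $\{1,\dots,n\}$. A window is served, at no further cost, by any order inside it. Order in a uniformly random residue class modulo $m$, and let $S$ be the set of windows served. A window of length $\ell$ has $u_v=\ell/m$. The windows of length at least $\ell$ require exactly $n/\ell$ orders. Hence
$$\mathbb Ef(S)\le n/m,\qquad f(V_\theta)=n/\lceil\theta m\rceil .\tag{2}$$

**Theorem 1.** *For single item lot-sizing, $\rho(\mathcal M)=e/(e-1)$.*

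*Proof.* Given a random set $S$, serve it optimally. Let $y_s$ be the probability of an order in period $s$. Let $x_{sv}$ be the probability that $v\in S$ and $v$ is served from $s$. Apply Lemma 1 to $y_s/\theta$ and to $x_{sv}/u_v$ for $v\in V_\theta$. This gives $f(V_\theta)\le\mathbb Ef(S)/\theta$, so $\delta$ is admissible when $\ln\frac1{1-\delta}\le1$.

Conversely, in (2) the left side of (1), divided by $n/m$, tends to $\ln\frac1{1-\delta}$ as $m\to\infty$. Thus no $\delta>1-1/e$ is admissible. ∎

## 3 General Threshold Framework

We first show that an admissible $\delta$ gives an algorithm, and then that an inadmissible $\delta$ gives a hardness result.

**The LP.** Let $\mathcal P=\{p\in\mathbb R^V_{\ge0}:p(T)\le\pi(T)\text{ for all }T\subseteq V\}$. For $z\in[0,1]^V$, the Lovász extension of $\pi$ is
$$\hat\pi(z)=\int_0^1\pi(\{v:z_v>t\})\,dt=\max_{p\in\mathcal P}p\cdot z .$$
One can separate over $\mathcal P$ in polynomial time [9, 17]. Our relaxation chooses a probability distribution $\lambda$ on plans:
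$$\text{minimize}\quad\sum_X\lambda_Xc(X)+\hat\pi(\mathbf 1-u),\qquad u_v=\sum_{X:\,v\in S_X}\lambda_X .\tag{P}$$
Its value is at most the optimum OPT. By the minimax theorem, it equals the value of
$$\text{maximize}\quad t\qquad\text{subject to}\quad p\in\mathcal P,\quad t\le c(X)+p(V\setminus S_X)\ \text{ for all }X.\tag{D}$$
Separating the last family of constraints is order selection with revenues $p$.

**Lemma 2.** *Suppose that $\rho=\rho(\mathcal M)<\infty$ and that order selection has a $\beta$-approximation. Then market selection has a $(\beta^2\rho+\varepsilon)$-approximation for every $\varepsilon>0$. If $\beta=1$, it has a $\rho$-approximation.*

*Proof.* If $\beta=1$, the ellipsoid method solves (D) and gives an optimal $\lambda$ of polynomial support [9].

Otherwise we use approximate separation, as in [2]. Fix $t$, and run the ellipsoid method on the constraints of (D). If at some $p\in\mathcal P$ the plan returned by the $\beta$-approximation violates no constraint, stop. In that case $\mathrm{OPT}\ge t/\beta$. If this never happens, the plans generated make $t$ infeasible. Then (P), restricted to these polynomially many plans, has value below $t$. Binary search on $t$ gives a $\lambda$ of value at most $\beta\,\mathrm{OPT}+\varepsilon'$, for any $\varepsilon'>0$.

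To round $\lambda$, put $\delta=1/\rho$ and draw $\theta$ uniformly from $(1-\delta,1]$. By (1), applied to $S_X$ with $X\sim\lambda$,
$$\mathbb Ef(V_\theta)\le\rho\sum_X\lambda_Xc(X).$$
The definition of $\hat\pi$ gives $\mathbb E\,\pi(V\setminus V_\theta)\le\rho\,\hat\pi(\mathbf 1-u)$.

There are at most $|V|+1$ sets $V_\theta$, and we try all of them. For each one, run order selection with prohibitive revenues on $V_\theta$ and zero revenues elsewhere. This returns a plan serving $V_\theta$ at cost at most $\beta f(V_\theta)$. The best solution costs at most $\beta\rho$ times the value of $\lambda$. Since costs are integers, a sufficiently small $\varepsilon'$ gives the stated factor, also when $\mathrm{OPT}=0$. ∎

**Two known results.** A *unique game* is a bipartite multigraph with sides $A,W$ and edge set $E$, together with a label set $\Omega$ and a permutation $\sigma_e$ of $\Omega$ for each edge. A labeling $\Lambda$ satisfies $e=(a,w)$ if $\Lambda(a)=\sigma_e(\Lambda(w))$.

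*Fact A* [18, Theorem 1.1]. For every $\zeta>0$ there are a fixed $\Omega$ and a polynomial-time reduction from 3SAT to unique games with the following property. If the formula is satisfiable, some labeling satisfies a fraction at least $1-\zeta$ of the edges. Otherwise no labeling satisfies a fraction above $\zeta$.

We may assume that all vertices of $A$ have the same degree. Replace each $a$ by $\deg(a)$ copies, and give each copy the edges of $a$, repeated cyclically to length $|E|$. This at most doubles both errors.

Let $\mu_p$ be the law of a subset of $\Omega$ that contains each label independently with probability $p$.

*Fact B* [20, 7]. For all $\eta,\gamma>0$ there is an integer $k$, independent of $\Omega$, with the following property. For every upward-closed family $F\subseteq2^\Omega$ and every $p\in[\eta,1-\eta]$, there are $p'\in[p,p+\eta/2]$ and a family $G$ such that $\mu_{p'}(F\triangle G)\le\gamma$ and membership in $G$ depends on at most $k$ labels.

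Indeed, by Russo's lemma the derivative of $\mu_p(F)$ is the total influence of $F$. It is therefore at most $2/\eta$ at some such $p'$, where Friedgut's theorem applies.

**The reduction.** Fix an instance $f$, and let $S$ be uniform on a list $S^1,\dots,S^n$ of subsets of $V$. Fix rational levels $0<q_1<\dots<q_L\le1$, and put
$$V^\ell=V_{q_\ell},\qquad V^{L+1}=\emptyset,\qquad r_\ell=f(V^\ell)-f(V^{\ell+1}).$$
These revenues make all cutoffs equally expensive:
$$f(V^\ell)+\sum_{h<\ell}r_h=f(V^1)\qquad(1\le\ell\le L+1).\tag{3}$$
The reduction hides a good selection while leaving these cutoffs as essentially the only alternatives.

**Lemma 3.** *For every $\varepsilon>0$ there is a polynomial-time reduction from 3SAT to market selection on a sum of $N$ copies of $f$. The total revenue is $Nf(V^1)$, and each demand lies in a bounded number of markets. Moreover:*

*(i) If the formula is satisfiable, some selection has production cost at most $N(\mathbb Ef(S)+\varepsilon)$ and lost revenue at most $N(\sum_\ell r_\ell(1-q_\ell)+\varepsilon)$.*

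*(ii) Otherwise, every selection has total cost at least $N(f(V^1)-\varepsilon)$.*

*Proof.* Choose the following constants in order.

- A rational $\eta\in(0,q_1/2]$ with $2\eta f(V)\le\varepsilon$. Put $p_\ell=q_\ell-\eta$.
- An integer $\kappa$ with $e^{1-\eta\kappa}\le\eta/(2|V|)$. Put $\gamma=\eta/(2\kappa|V|)$.
- The integer $k\ge1$ of Fact B.
- The error $\zeta=\eta/(\kappa Lk)^2$, with which we apply Fact A.

A *star* consists of a vertex $a\in A$ and a sequence of $\kappa$ edges $e_i=(a,w_i)$, with repetitions allowed. In a uniformly random star, each $e_i$ is a uniformly random edge. A *site* is a star together with a map $\omega:\Omega\to\{1,\dots,n\}$. We create one copy of $f$ for each site, and let $N$ be the number of sites. At a site, define
$$Y_v=\{b\in\Omega:v\in S^{\omega(b)}\}.$$
For a uniformly random $\omega$, the set $Y_v$ has law $\mu_{u_v}$.

There is a market $(w,\ell,Z)$ for every $w\in W$, $\ell\le L$ and $Z\subseteq\Omega$. Its revenue is
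$$N\,r_\ell\,\frac{\deg(w)}{|E|}\,\mu_{p_\ell}(\{Z\}).$$
It contains demand $v$ of a site if $v\in V^\ell$ and, for some $i$, we have $w_i=w$ and $\sigma_{e_i}(Z)\subseteq Y_v$. The construction has polynomial size, and each demand lies in at most $\kappa L2^{|\Omega|}$ markets.

*Proof of (i).* Let $\Lambda$ satisfy a fraction $1-\zeta$ of the edges. Select $(w,\ell,Z)$ exactly when $\Lambda(w)\in Z$. The lost revenue is $N\sum_\ell r_\ell(1-q_\ell+\eta)$.

Consider a site whose $\kappa$ edges are all satisfied. If a selected market contains its demand $v$, then $\Lambda(a)\in Y_v$, that is, $v\in S^{\omega(\Lambda(a))}$. The cost at this site is thus at most $f(S^{\omega(\Lambda(a))})$, whose average over $\omega$ is $\mathbb Ef(S)$. The other sites form a fraction at most $\kappa\zeta\le\eta$, and each costs at most $f(V)$. This proves (i).

*Proof of (ii).* Fix a selection, and let $F_{w,\ell}$ be the family of sets $Z$ for which $(w,\ell,Z)$ is selected. Enlarging $Z$ only removes demands from a market. We may therefore assume that $F_{w,\ell}$ is upward closed. Put $m_{w,\ell}=\mu_{p_\ell}(F_{w,\ell})$.

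Fact B gives a bias $p'_{w,\ell}\in[p_\ell,q_\ell)$ and a family $G_{w,\ell}$ for each $w$ and $\ell$. Let $J_w$ be a nonempty set of at most $Lk$ labels that determines all the families $G_{w,\ell}$. Call a star *spread* if the sets $\sigma_{e_i}(J_{w_i})$ are pairwise disjoint.

We claim that a fraction at least $1-\eta$ of the stars is spread. Label each $w$ by a random element of $J_w$. Independently, for each $a$ choose a random edge $e'=(a,w')$, and label $a$ by a random element of $\sigma_{e'}(J_{w'})$. If $e=(a,w)$ and $\sigma_e(J_w)$ meets $\sigma_{e'}(J_{w'})$, then $e$ is satisfied with probability at least $(Lk)^{-2}$. So two given edges of a random star have intersecting sets with probability at most $(Lk)^2\zeta$. A union bound proves the claim.

Fix a spread star. Let $\ell$ be the least level with $\sum_im_{w_i,\ell}\ge\eta\kappa$, or let $\ell=L+1$ if there is none. We show that, over a random $\omega$, all of $V^\ell$ must be served with probability at least $1-\eta$.

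Take $v\in V^\ell$. For each $i$, form $Z_i$ from $\sigma_{e_i}^{-1}(Y_v)$ by keeping each label with probability $p'_{w_i,\ell}/u_v$, using independent coins. Then $Z_i$ has law $\mu_{p'_{w_i,\ell}}$. If $Z_i\in F_{w_i,\ell}$ for some $i$, then a selected market contains $v$.

The events $Z_i\in G_{w_i,\ell}$ are independent, because the star is spread. Their probabilities are at least $m_{w_i,\ell}-\gamma$. Hence the probability that no $Z_i$ lies in $F_{w_i,\ell}$ is at most
$$\kappa\gamma+e^{\kappa\gamma-\eta\kappa}\le\eta/|V| .$$
A union bound over $v$ gives the assertion. The average production cost at the sites of this star is therefore at least $(1-\eta)f(V^\ell)$.

The lost revenue, divided by $N$, is the average over all stars of
$$\sum_hr_h\Big(1-\frac1\kappa\sum_im_{w_i,h}\Big).$$
For our star this is at least $(1-\eta)\sum_{h<\ell}r_h$. By (3), each spread star contributes at least $(1-\eta)f(V^1)$. The total cost is at least $N(1-\eta)^2f(V^1)$, which proves (ii). ∎

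**Lemma 4.** *If $\delta$ is not admissible for $f$, then market selection on sums of copies of $f$ is NP-hard to approximate within $1/\delta$. This holds with a strict gap that is linear in the number of copies.*

*Proof.* Both sides of (1) are continuous in the law of $S$. So (1) fails, by some amount $\Gamma>0$, for a set $S$ that is uniform on a finite list. Let the levels $q_\ell$ be the distinct values of $u_v$ above $1-\delta$. For $\theta>1-\delta$ we have $f(V_\theta)=\sum_{\ell:\,q_\ell\ge\theta}r_\ell$. Hence
$$\mathbb Ef(S)+\Gamma=\sum_\ell r_\ell(q_\ell-1+\delta)=\delta f(V^1)-\sum_\ell r_\ell(1-q_\ell).$$
In Lemma 3, the optimum is thus at most $N(\delta f(V^1)-\Gamma+2\varepsilon)$ in case (i), and at least $N(f(V^1)-\varepsilon)$ in case (ii). Take $\varepsilon=\Gamma/4$. ∎

If the model allows cloning, each market can be given its own copies of its demands. Lemmas 2 and 4 now give the main theorem.

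**Theorem 2.** *Let $\mathcal M$ be closed under sums.*

*(a) Market selection is NP-hard to approximate within any fixed factor in $[1,\rho(\mathcal M))$. If $\mathcal M$ allows cloning, this holds with disjoint markets.*

*(b) If $\rho(\mathcal M)<\infty$ and order selection is solvable in polynomial time, then market selection has threshold $\rho(\mathcal M)$. If order selection only has a polynomial-time approximation scheme, every factor above $\rho(\mathcal M)$ is attainable.*

### 3.1 An LP Bound Is Necessary

The *configuration LP* for serving a set $S$ is
$$f^*(S)=\min\Big\{\sum_{T\subseteq V}\lambda_Tf(T):\ \sum_{T\ni v}\lambda_T\ge1\text{ for }v\in S,\ \lambda\ge0\Big\}.$$
Let $\alpha(\mathcal M)\ge1$ be the supremum of $f(S)/f^*(S)$ over $\mathcal M$, with $0/0=1$. By duality, $1/\alpha(\mathcal M)$ is the fraction of the cost that can always be charged to the demands without charging any subset more than its own cost.

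The configuration LP is a facility location LP with one facility for each set $T$. It is at least as strong as the relaxations in [15], since a weighted sum of integral solutions gives a feasible point of those relaxations once excess assignments are removed. An LP-based $\alpha$-approximation in the sense of [15] therefore implies $\alpha(\mathcal M)\le\alpha$.

**Lemma 5.** *Let $\mathcal M$ be subadditive and $\alpha=\alpha(\mathcal M)$. If $\alpha=\infty$, then $\rho(\mathcal M)=\infty$. Otherwise,*
$$\frac\alpha{1+\ln\alpha}\le\rho(\mathcal M)\le\frac1{1-e^{-1/\alpha}} .$$

*Proof.* The upper bound is the argument of [15]. The law of $S$, divided by $\theta$, fractionally covers $V_\theta$. So $f(V_\theta)\le\alpha\,\mathbb Ef(S)/\theta$, and we integrate.

For the lower bound, suppose that $f(S_0)=af^*(S_0)>0$ with $a>1$. (By subadditivity, $f^*(S_0)=0$ implies $f(S_0)=0$.) Let $\lambda$ be optimal for $S_0$. Choose each set $T$ independently with probability $1-a^{-\lambda_T}$, and let $S$ be the union of the chosen sets. Subadditivity gives $\mathbb Ef(S)\le(\ln a)f^*(S_0)$. Every $v\in S_0$ has $u_v\ge1-1/a$. So an admissible $\delta$ satisfies
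$$(\delta-1/a)\,f(S_0)\le(\ln a)\,f^*(S_0),$$
that is, $\delta\le(1+\ln a)/a$. Let $a$ approach $\alpha$. ∎

Combining this lemma with Lemma 2 and Theorem 2 gives the following characterization.

**Theorem 3.** *Assume P $\ne$ NP, and let $\mathcal M$ be subadditive and closed under sums. Market selection has a constant-factor approximation if and only if order selection has one and $\alpha(\mathcal M)<\infty$. Any factor $c$ for market selection satisfies $c\ge\alpha(\mathcal M)/(1+\ln\alpha(\mathcal M))$. If $\mathcal M$ allows cloning, the same holds for disjoint markets.*

The logarithm cannot be removed from Lemma 5. Consider sums of monotone subadditive functions on at most $n$ demands each. This model includes set cover, so $\alpha=\Omega(\log n)$. On the other hand, for $\theta>1-\delta$, the union of $k=\lceil\ln(2n)/\ln(1/\delta)\rceil$ independent samples of $S$ contains $V_\theta$ with probability at least $1/2$ in each summand. Hence $f(V_\theta)\le2k\,\mathbb Ef(S)$. So $\delta$ is admissible when $2k\delta\le1$, which gives $\rho=O(\log n/\log\log n)$.

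The upper bound in Lemma 5 is exactly tight.

**Theorem 4.** *Let $\alpha\ge1$ be rational and $1\le c<1/(1-e^{-1/\alpha})$. There is a set cover model whose natural LP has integrality gap at most $\alpha$, in which order selection is solvable in polynomial time, and in which market selection with disjoint markets is NP-hard to approximate within $c$.*

*Proof.* The demands are the nonempty subsets $v$ of $\{1,\dots,n\}$. For each $i$, the *basic set* $B_i=\{v:i\in v\}$ costs 1. For a family $T$ of demands, let $\tau(T)$ be its fractional covering number by basic sets. Make every $T$ available as an additional set of cost $\alpha\tau(T)$. The natural LP for covering $T$ still has value $\tau(T)$, and $f(T)\le\alpha\tau(T)$.

Let $S$ be a uniformly random basic set. Then $\mathbb Ef(S)\le1$ and $u_v=|v|/n$. Fix $\theta\in(0,1)$, and consider a cover of $V_\theta$ that uses $k$ basic sets. If $k\ge\alpha/\theta$, it costs at least $\alpha/\theta$. Otherwise the additional sets must cover all $\lceil\theta n\rceil$-subsets of the other $n-k$ points. For large $n$, since $\tau$ is subadditive, they cost at least $\alpha(n-k)/\lceil\theta n\rceil$.

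Thus $\liminf_nf(V_\theta)\ge\alpha/\theta$. For $\delta=1/c$ we have $\int_{1-\delta}^1(\alpha/\theta)\,d\theta>1$. By Fatou's lemma, (1) fails for some fixed $n$. Take the model of sums of this instance, with clones. Order selection is solved by enumeration in each summand, and Theorem 2 gives the hardness. ∎

## 4 Thresholds for Inventory and Facility Location Models

Cloning a demand multiplies its holding or connection cost. To obtain hardness with disjoint markets, we first show that these costs can be replaced by constraints.

Suppose that
$$f(S)=\min_X\Big(K(X)+\sum_{v\in S}H_v(X)\Big),$$
where $X$ ranges over the sets of orders or facilities, and $H_v(X)\in[0,\infty]$ is nonincreasing in $X$. The *deadline version* $f^\circ$ has a demand $(v,h)$ for every finite value $h$ of $H_v$. This demand requires $H_v(X)\le h$, and only $K(X)$ is paid.

**Lemma 6.** *Every $\delta$ that is admissible for $f^\circ$ is admissible for $f$.*

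*Proof.* Let $X$ be optimal for the random set $S$, and put $S^\circ=\{(v,h):H_v(X)\le h\}$. Then $f^\circ(S^\circ)\le K(X)$. Let $V^\circ_\theta$ be the level sets of $S^\circ$.

For $0<\theta\le u_v$, let $Q_v(\theta)$ be the least $h$ with $\Pr[H_v(X)\le h]\ge\theta$. It is finite, and $(v,Q_v(\theta))\in V_\theta^\circ$. Therefore
$$f(V_\theta)\le f^\circ(V^\circ_\theta)+\sum_{v:\,u_v\ge\theta}Q_v(\theta).$$
Integrate over $(1-\delta,1]$. The first term contributes at most $\mathbb EK(X)$. Demand $v$ contributes at most $\int_0^{u_v}Q_v(\theta)\,d\theta$. This is the least possible integral of $H_v(X)$ over an event of probability $u_v$, so it is at most the integral over the event $v\in S$. The sum is at most $\mathbb Ef(S)$. ∎

### 4.1 Joint Replenishment and Lot-Sizing

In the joint replenishment problem (JRP), each period with an order costs $K_0$, and each item $i$ in the order costs $K_i$. Each demand is for one item and has service costs as in Section 2. Let $\mathcal J_I$ be the model with $I$ items. In its deadline version, a demand is an item $i$ together with a window $[a,t]$ that must contain an order of $i$.

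**Theorem 5.** *For every fixed $I$, the JRP with $I$ items and market selection has threshold $\rho(\mathcal J_I)$. For single item lot-sizing the threshold is $e/(e-1)$. Both lower bounds hold with disjoint markets, stationary ordering costs, and a holding cost of 1 per unit per period.*

*Proof.* Order selection is solved by a dynamic program whose state records the latest order of each item. Each demand pays the smaller of its revenue and its service cost. Also $\rho(\mathcal J_I)$ is finite: one can solve the $I$ items separately, charging $K_0$ to each, so $\alpha(\mathcal J_I)\le I$. Lemma 2 gives the algorithms.

Let $\delta>\delta(\mathcal J_I)$. By Lemma 6, $\delta$ is inadmissible for a window instance $f^\circ$, on $n$ periods say. For lot-sizing, take the instance (2). Apply Lemma 4 to $f^\circ$. It remains to realize the resulting instance with an arbitrarily small error per copy.

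Fix $\eta>0$ and an integer $M\ge2$ with $\eta(M-1)\ge K_0+\max_iK_i$. Represent period $s$ of copy $b\in\{1,\dots,N\}$ by the period
$$\tau(b,s)=bM^n-M^{n-s}.$$
If a market contains the demand $(i,[a,t])$ of copy $b$, give that market its own demand for $\eta M^{a-n}$ units of item $i$ in period $\tau(b,t)$. The horizon has length $NM^n$, which is polynomial.

Every useful order can be postponed to the next represented period. Serving the new demand from $\tau(b,s)$ with $a\le s\le t$ costs at most $\eta$. Any earlier represented period is at least $(M-1)M^{n-a}$ periods before $\tau(b,t)$. Service from there costs at least $\eta(M-1)$, so it can be replaced by a new order at no extra cost.

Hence the production cost of any selection is at least its cost in the window instance. It exceeds that cost by at most $\eta$ times the number of new demands. By Lemma 3 this number is $O(N)$, with a constant independent of $\eta$. A small $\eta$ preserves the gap. ∎

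**Profit.** The supplier may prefer to maximize revenue minus production cost. Let $G$ be the total revenue of all markets. The next guarantee resembles the parameterized bounds of Feige et al. [6], but it involves $G$. We show that this dependence is unavoidable.

**Theorem 6.** *Consider single item lot-sizing with disjoint markets, and a given number $C>0$.*

*(a) If $C\le G$ and some selection has production cost at most $C$ and revenue $R$, then a profit of at least $R-C-C\ln(G/C)$ can be found in polynomial time.*

*(b) Fix $B>1$ and $\varepsilon>0$. On instances with stationary costs and $G\le BC$, it is NP-hard to distinguish the following cases: some selection has production cost at most $C$ and revenue at least $(1+\ln B-\varepsilon)C$; or every selection has profit at most $\varepsilon C$.*

*Proof.* (a) In the facility location LP, let $u_j$ be the selected fraction of market $j$. Maximize $\sum_jr_ju_j$ subject to a fractional production cost of at most $C$. By Lemma 1, the markets with $u_j\ge\theta$ can be served at cost at most $C/\theta$. Let $\Pi\ge0$ be the best profit among these selections and the empty one. Their revenue is at most $\min\{G,\Pi+C/\theta\}$. Integrating over $\theta$ gives
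$$R\le\Pi+\int_0^1\min\{G,C/\theta\}\,d\theta=\Pi+C+C\ln(G/C).$$

(b) Apply Lemma 3 to (2), with the levels $\ell/m$ for $\ell_0\le\ell\le m$, where $\ell_0=\lceil m/B\rceil$. Then $G=Nn/\ell_0\le BNn/m$. Up to arbitrarily small errors per copy, case (i) has production cost at most $Nn/m$ and revenue at least
$$\frac{Nn}m\Big(1+\sum_{\ell=\ell_0+1}^m\frac1\ell\Big),$$
and case (ii) has no profit. Take $m$ large and $C$ slightly above $Nn/m$, and use the realization in the proof of Theorem 5. ∎

Thus it is NP-hard to earn a constant fraction of the optimal profit even when some selection earns an arbitrarily large fixed multiple of its production cost.

### 4.2 Facility Location in Ultrametrics

Facility $i$ costs $K_i$. Each demand is a client that pays its weight times its distance to the nearest open facility. We assume that the distances form an ultrametric, so the balls are laminar.

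**Lemma 7.** *The value $\delta=3/4$ is admissible for this model.*

*Proof.* By Lemma 6 it suffices to consider demands that ask for an open facility in a given ball. Serve the random set $S$ optimally, and let $y_i$ be the probability that $i$ is open. Then $\mathbb Ef(S)=\sum_iK_iy_i$, and every ball $B\in V_\theta$ has $y(B)\ge\theta$.

Extend the balls, viewed as sets of facilities, to a binary tree whose leaves are single facilities. Call a node *$\theta$-minimal* if its mass under $y$ is at least $\theta$ and no child has this property. Opening the cheapest facility in each $\theta$-minimal node serves $V_\theta$.

For a node $B$, let $\Phi(B)$ be the integral over $\theta\in[1/4,1]$ of the number of $\theta$-minimal nodes in its subtree. Define
$$g(x)=\max\{0,\min\{x,1\}-\tfrac14\},\qquad\psi(x)=\min\{x,\ \tfrac x2+\tfrac14,\ \tfrac34\}.$$
The function $\psi$ is concave, and $g\le\psi$. Checking the ranges separated by $1/4$, $1/2$ and $1$ gives $\psi(2x)+g(x)=2\psi(x)$.

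We show by induction that
$$\Phi(B)-g(y(B))\le y(B)-\psi(y(B)).$$
For a leaf the left side is zero. Otherwise, let the children $B_1,B_2$ have masses $a\ge b$. The node $B$ is $\theta$-minimal exactly when $a<\theta\le a+b$. Hence
$$\Phi(B)-g(a+b)=\Phi(B_1)-g(a)+\Phi(B_2)\le a+b-\psi(a)-\psi(b)+g(b).$$
By concavity, $\psi(a+b)-\psi(a)\le\psi(2b)-\psi(b)=\psi(b)-g(b)$. This completes the induction, and it follows that $\Phi(B)\le y(B)$.

The cost of our solution is the integral over $t\ge0$ of the number of $\theta$-minimal nodes whose facilities all cost more than $t$. For each $t$, the maximal nodes containing only such facilities are disjoint. Applying $\Phi(B)\le y(B)$ to them gives
$$\int_{1/4}^1f(V_\theta)\,d\theta\le\int_0^\infty\sum_{i:\,K_i>t}y_i\,dt=\mathbb Ef(S).\qquad∎$$

**Theorem 7.** *Facility location in ultrametrics with market selection has threshold $4/3$. The lower bound holds with disjoint markets.*

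*Proof.* In order selection, a client's payment is determined by the smallest ball around it that contains an open facility. A dynamic program on the tree of balls therefore solves the problem. Lemmas 2 and 7 give the algorithm.

For hardness, take two facilities of cost 1 and the three balls $\{1\}$, $\{2\}$ and $\{1,2\}$. Open one facility at random, and let $S$ be the balls it serves. Then $\mathbb Ef(S)=1$, while $f(V_\theta)$ equals 2 for $\theta\le1/2$ and 1 above. So no $\delta>3/4$ is admissible, and Lemma 4 applies.

To realize the instance, put the two facilities of a copy at distance 1, and different copies at distance $1/\eta$. Give each market its own clients. A ball $\{i\}$ becomes a client of weight 1 at facility $i$, and $\{1,2\}$ becomes a client of weight $\eta$ at facility 1. Service from outside the ball costs at least as much as a new facility. Service from inside costs at most $\eta$. A small $\eta$ again preserves the gap. ∎

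### 4.3 Lot-Sizing with Batches

Orders now consist of batches of a common size $U$, and each batch in period $s$ costs $K_s$. Demand $v$ has size $d_v$ and may be split among orders, with proportional service costs. The factor in [15] is 2.542.

**The LP.** We use the following relaxation, with nonnegative variables and $s\le t_v$ throughout:
$$\begin{aligned}
\text{minimize}\quad&\sum_sK_sy_s+\sum_{s,v}H_{sv}x_{sv}+\hat\pi(\mathbf 1-u)\\
\text{subject to}\quad&u_v=\sum_sx_{sv}\le1,\qquad x_{sv}\le y_s,\qquad\sum_vd_vx_{sv}\le Uy_s .
\end{aligned}$$

**A rounding algorithm.** Draw $\theta$ uniformly from $(1/2,1]$, and serve $V_\theta=\{v:u_v\ge\theta\}$. For $v\in V_\theta$ put $x'_{sv}=x_{sv}/u_v$, and define
$$z_s=\max\Big\{\frac{y_s}\theta,\ \frac2U\sum_{v\in V_\theta}d_vx'_{sv}\Big\}.$$
Apply the shifted rounding of Section 2 to $z$, ordering one batch at each point.

**Lemma 8.** *For each $\theta$, the batches can serve $V_\theta$ at an expected service cost of at most $2\sum_{v\in V_\theta}\sum_sH_{sv}x'_{sv}$.*

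*Proof.* Spread each $x'_{sv}$ evenly over the interval of period $s$. The total load then has density at most $U/2$. Move each piece of demand $v$ to the first point at or after it, provided that this point lies in a period up to $t_v$. Otherwise move it to the preceding point, which is the latest order by period $t_v$. That order exists by Lemma 1, since $x'_{sv}\le z_s$.

Each point receives load only from within distance 1 on either side, so it receives at most $U$. A forward move does not increase the service cost. The pieces moved backward cost no more than serving all of $v$ from the latest order, and Lemma 1 bounds this cost. ∎

**Lemma 9.** *For every period $s$, we have $\mathbb Ez_s\le2y_s$.*

*Proof.* Assume $y_s>0$, and put $w_v=d_vx_{sv}/(Uy_s)$ for the demands with $u_v>0$. These weights sum to at most 1. By convexity of the maximum,
$$\frac{z_s}{y_s}\le\sum_vw_v\max\Big\{\frac1\theta,\ \frac{2\cdot\mathbf 1[\theta\le u_v]}{u_v}\Big\}+\Big(1-\sum_vw_v\Big)\frac1\theta .$$
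We have $\mathbb E[1/\theta]=2\ln2<2$, which handles the last term and the demands with $u_v\le1/2$. For $u=u_v>1/2$, the maximum has expectation
$$2\Big[\Big(u-\frac12\Big)\frac2u+\ln\frac1u\Big]=2\Big[2-\frac1u+\ln\frac1u\Big]\le2,$$
because $\ln x\le x-1$. ∎

**Theorem 8.** *Lot-sizing with a constant batch size and market selection has a deterministic 2-approximation. If markets may share demands, every fixed factor below 2 is NP-hard.*

*Proof.* Demand $v$ lies in $V_\theta$ with probability $\max\{0,2u_v-1\}\le u_v$. By Lemma 8, the expected service cost is at most twice that of the LP. Lemma 9 gives the same factor for the ordering cost. The expected penalty is at most $2\hat\pi(\mathbf 1-u)$.

To derandomize, note that raising $\theta$ to $\min_{v\in V_\theta}u_v$ preserves $V_\theta$ and does not increase $z$. So at most $|V|$ values of $\theta$ need be tried, besides rejecting everything. For each value, the vector of batch counts changes at most once per period as $\phi$ ranges over $[0,1)$. We try every resulting vector and assign the demands by solving a transportation problem.

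For hardness, take one period with batch cost 1 and $U+1$ unit demands. Let $S$ omit one demand uniformly at random. Then $\mathbb Ef(S)=1$, and $f(V_\theta)=2$ for $\theta\le U/(U+1)$. Every $\delta>1/2$ is thus inadmissible for large $U$. Copies of this instance are placed in successive periods with unit holding costs, so that carrying inventory never saves anything. Lemma 4 completes the proof. ∎

**Open cases.** We have not computed $\rho(\mathcal J_I)$ for $I\ge2$. The thresholds also remain open for batch lot-sizing with disjoint markets, for the JRP with an unbounded number of items, and for facility location in general metrics. In the last two models order selection is itself hard, and the bounds of Lemma 2 and Theorem 2 need not meet.

## References

1. D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 1999.
2. R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20:343–352, 2002.
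3. I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162:439–485, 2005.
4. K. Elbassioni, R. Gajjala, and S. Ray. Tight approximation thresholds for geometric stabbing. arXiv:2607.28062, 2026.
5. A. Ene, J. Vondrák, and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In *Proceedings of SODA*, 2013.
6. U. Feige, N. Immorlica, V. Mirrokni, and H. Nazerzadeh. PASS approximation: a framework for analyzing and designing heuristics. *Algorithmica*, 66:450–478, 2013.
7. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35, 1998.
8. J. Geunes, R. Levi, H. E. Romeijn, and D. B. Shmoys. Approximation algorithms for supply chain planning and logistics problems with market choice. *Mathematical Programming*, 130:85–106, 2011.
9. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
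10. M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.
11. A. Hayrapetyan, C. Swamy, and É. Tardos. Network design for information networks. In *Proceedings of SODA*, 2005.
12. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.
13. S. Kovaleva and F. C. R. Spieksma. Approximation algorithms for rectangle stabbing and interval stabbing problems. *SIAM Journal on Discrete Mathematics*, 20:748–768, 2006.
14. A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi. On LP-based approximability for strict CSPs. In *Proceedings of SODA*, 2011.
15. R. Levi, J. Geunes, H. E. Romeijn, and D. B. Shmoys. Inventory and facility location models with market selection. In *Proceedings of IPCO*, 2005.
16. Y. Li, D. Du, N. Xiu, and D. Xu. Improved approximation algorithms for the facility location problems with linear/submodular penalties. *Algorithmica*, 73:460–482, 2015.
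17. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
18. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
19. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, 2008.
20. L. Russo. An approximate zero-one law. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61:129–139, 1982.
21. W. van den Heuvel, O. E. Kundakcioglu, J. Geunes, H. E. Romeijn, T. C. Sharkey, and A. P. M. Wagelmans. Integrated market selection and production planning: complexity and solution approaches. *Mathematical Programming*, 134:395–424, 2012.
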